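# Certifying Federated Learning on Weighted Nodes with a Sublinear Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A node with little data can learn from other nodes if their distributions are related to its own, but it does not know whether they are. We ask how much validation data the node needs to *certify* that a model is within $\epsilon$ of optimal. The certificate must be correct even when the other nodes are unrelated or dishonest.

We answer this question for convex losses in $d$ dimensions that are Lipschitz in an arbitrary norm. Three notions of relatedness have different costs. With one helper, the worst-case cost is $\Theta(\sqrt d/\epsilon^2)$ if the helper has the same distribution. It is $\Theta(\sqrt d/\epsilon^2+d^{2/3}/\epsilon^{4/3})$ if the helper has the same expected loss. It is $\Theta(d/\epsilon^2)$, the cost of training alone, if the helper only has the same minimizer. When the match is with an unknown weighted combination of $K\le d$ nodes, the first two costs grow by an additive $K/\epsilon^2$, up to logarithmic factors. In particular, every such convex problem can be PAC verified with $O(\sqrt d/\epsilon^2)$ samples and one message from a prover who holds $O(d/\epsilon^2)$ samples.

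## 1 Introduction

In personalized federated learning (FL), a node compensates for its small dataset by training with other nodes. Huang, Lin, Street and Baek [1] proposed to tune the weights of those nodes on a local validation set. They proved generalization bounds for the resulting model and described when the bounds improve on local training. These conclusions depend on assumptions that relate the unknown distributions. A validation set can rank the models that the federation offers, but a ranking does not reveal whether all of them are far from optimal. The direct way to find out is to train a competitor locally, which requires the data that the node lacks.

We use the setting of [1]. A model $\theta\in\Theta\subset\mathbb R^d$ has loss $l(\theta;z)$ on a data point $z$. Each node $k\in\{1,\dots,K\}$ holds $n_{\rm train}$ independent points from a distribution $p_k$. Node $0$, the *center*, holds $n_{\rm valid}$ independent points from $p_0$. We write

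$$
L_k(\theta)=\mathbb E_{z\sim p_k}\,l(\theta;z),\qquad \mathcal E(\theta)=L_0(\theta)-\min_{\Theta}L_0 .
$$

Weights belong to the capped simplex $\Delta_K^b=\{w\in[0,b]^K:\sum_kw_k=1\}$, where $b\in[1/K,1]$.

A *certifier* is a federated procedure that returns a model $\widehat\theta$ and a number $\widehat B$. It is **valid** if

$$
\mathbb P\big(\mathcal E(\widehat\theta)\le\widehat B\big)\ge1-\delta\qquad\text{for all }p_0,p_1,\dots,p_K. \tag{1}
$$

It is **$\epsilon$-tight** on a class of instances if $\mathbb P(\widehat B\le\epsilon)\ge1-\delta$ for every instance in the class. Thus relatedness may be used to make $\widehat B$ small, but the correctness of $\widehat B$ may not depend on it.

Our *main contribution* is to determine how many validation points a valid and $\epsilon$-tight certifier needs, in the worst case over convex Lipschitz problems.

| A weighted combination of the nodes has the center's | Condition in [1] that implies this | Necessary and sufficient $n_{\rm valid}$ |
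|---|---|---|
| distribution | identical neighbors | $(\sqrt d+K)/\epsilon^2$ |
| expected loss | statistical distance $G=0$ | $(\sqrt d+K)/\epsilon^2+d^{2/3}/\epsilon^{4/3}$ |
| minimizer | learnability | $d/\epsilon^2$ |

The table is for constant $\delta$, $b=1$ and $K\le d$. It is exact up to constants when $K=1$, and up to factors logarithmic in $K$ and $1/\epsilon$ in general. In the first two rows, the other nodes need only $\widetilde O(bd/\epsilon^2)$ points each.

## 2 Related Work

Our starting point is [1], and our results differ from it in three respects. First, the bound $\widehat B$ is computed from data and is correct without any relation between the distributions. Second, we need no smoothness, strong convexity or error bound condition. Third, we prove matching lower bounds, which separate the notions of relatedness used in [1]. Other analyses of learning from several sources with little target data include [2, 3, 4, 5]. They concern the risk that can be attained, whereas we study the risk that can be certified. The communication and privacy costs of deciding whether to pool data are studied in [6].

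The closest results on certification concern *PAC verification*, introduced by Goldwasser, Rothblum, Shafer and Yehudayoff [7]. They gave a specific class for which an untrusted prover yields a quadratic saving in samples, and another class for which it yields essentially none. Mutreja and Shafer [8] proved an $\Omega(\sqrt d/\epsilon^2)$ lower bound for classes of VC dimension $d$, and matched its dependence on $d$ for unions of intervals. Other protocols use Boolean structure and membership queries [9], or have a cost polynomial in the size of the sample space [10]. Our definition is also close to testable learning [11]. Kong and Valiant [12] estimate the optimal loss of linear regression from $O(\sqrt d)$ points under isotropy and moment assumptions. To our knowledge, no bound sublinear in $d$ was known for general convex losses and arbitrary distributions.

We use several existing ideas:

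- Bounding an optimality gap by averaged linearizations comes from accuracy certificates [13, 14].
- Estimating a squared norm by inner products of independent samples is classical [15].
- Our change of metric is a matrix analogue of reweighting and flattening in discrete distribution testing [16, 17].
- We use minimum distance estimation [18], and a doubling rule in the spirit of collaborative PAC learning [19].
- The lower bounds use Paninski's family [20], the closeness testing bound of [21], and Wyner's soft covering argument [22]. The third lower bound is analogous to the cost of tolerant testing [23], and the fourth is a convex version of a bound in [2].

The exponents $1/2$ and $2/3$ are familiar from identity and closeness testing, which correspond to linear losses over a cube. Our upper bounds show that no convex Lipschitz problem is harder.

## 3 Certified Generalization Performance

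We make one assumption on the loss.

**Assumption 1 (Convex and Lipschitz in some norm).** The set $\Theta$ is compact and convex, and $l(\cdot;z)$ is convex for every $z$. There is a norm on $\mathbb R^d$ in which $\Theta$ has diameter at most one and every $l(\cdot;z)$ is $1$-Lipschitz.

As usual, the losses are taken to be integrable and to have measurable subgradients. Appendix A gives examples, and extends our upper bounds to all bounded convex losses on symmetric domains.

The next three assumptions describe relatedness. Each one implies the next.

**Assumption A (Matching distribution).** $p_0=\sum_kw_k^*p_k$ for some $w^*\in\Delta_K^b$.

**Assumption B (Matching expected loss).** $L_0-\sum_kw_k^*L_k$ is constant on $\Theta$ for some $w^*\in\Delta_K^b$.

**Assumption C (Matching minimizer).** $L_0$ and $\sum_kw_k^*L_k$ have the same minimizers for some $w^*\in\Delta_K^b$.

Assumption A follows from the existence of identical neighbors (Assumption 2′ of [1]). Assumption B holds if the distance $G=\max_\theta(\sum_k(L_0(\theta)-L_k(\theta))^2)^{1/2}$ of [1] is zero. When minimizers are unique, Assumption C is the learnability assumption (Assumption 2) of [1].

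Throughout, $\epsilon,\delta\in(0,1/2]$, the letters $C$ and $c$ denote positive absolute constants, and

$$
\Lambda=\log(2K/\delta),\qquad K_*=K\Lambda+(K-1)\log(1/\epsilon).
$$

The proofs of the following results are in Appendices C and D.

**Theorem 1 (Certification with sublinear validation data).** *Suppose Assumption 1 holds and*

$$
n_{\rm train}\ge C\,\frac{b\,(d\Lambda+K_*)}{\epsilon^2},\qquad n_{\rm valid}\ge C\,\frac{\sqrt d\,\Lambda+K_*}{\epsilon^2}. \tag{2}
$$

*Then Algorithm 2 is valid, and it remains valid if nodes $1,\dots,K$ deviate arbitrarily from the protocol. When the nodes follow the protocol:*

1. *It is $\epsilon$-tight under Assumption A if $n_{\rm valid}\ge C\sqrt d\,\Lambda\log(2K)/\epsilon^2$.*
2. *It is $\epsilon$-tight under Assumption B if $n_{\rm valid}\ge C\,d^{2/3}\Lambda/\epsilon^{4/3}$.*

The algorithm is not told $w^*$ or which assumption holds. If one identical neighbor has enough data on its own, the dependence on $K$ becomes logarithmic and no interaction is needed.

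**Corollary 1 (One identical neighbor among arbitrary nodes).** *Suppose Assumption 1 holds, $n_{\rm train}\ge Cd\Lambda/\epsilon^2$ and $n_{\rm valid}\ge C\sqrt d\,\Lambda/\epsilon^2$. There is a certifier in which each node sends one message and the center sends nothing. It is valid for arbitrary messages. It is $\epsilon$-tight whenever at least one node has $p_k=p_0$ and follows the protocol.*

For $K=1$, accepting $\widehat\theta$ when $\widehat B\le\epsilon$ gives the PAC verification protocol stated in the abstract.

These results also assess a model $\theta$ obtained in any other way, for example by the bilevel method of [1]. Let $\Delta$ be the average of $l(\theta;z)-l(\widehat\theta;z)\in[-1,1]$ over $\lceil2\log(2/\delta)/\epsilon^2\rceil$ fresh validation points. Hoeffding's inequality and (1) give

$$
\Delta-\epsilon\le\mathcal E(\theta)\le\Delta+\widehat B+\epsilon
$$

with probability at least $1-2\delta$.

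**Theorem 2 (Lower bounds).** *Let $\delta=1/10$, $d\ge C$ and $\epsilon\le c$. For each item below, there is a $[0,1]$-valued loss satisfying Assumption 1 such that every valid certifier that is $\epsilon$-tight on the stated instances obeys the stated bound. This holds even if the certifier knows $p_1,\dots,p_K$ exactly.*

1. *On instances with $p_0=p_1=\dots=p_K$, we have $n_{\rm valid}\ge c\sqrt d/\epsilon^2$.*
2. *On instances with $L_0=L_1=\dots=L_K$, we have $n_{\rm valid}\ge c\,d^{2/3}/\epsilon^{4/3}$.*
3. *Let $\sqrt{40/(d-1)}\le\gamma\le1/4$. On instances satisfying Assumption C and $\max_{k,\theta}|L_0(\theta)-L_k(\theta)|\le10\gamma\epsilon$, we have $n_{\rm valid}\ge c\,\gamma^2d/\epsilon^2$.*
4. *Let $K\ge2$ and $b=1$. On instances satisfying Assumption A, we have $n_{\rm valid}\ge c\min\{K,d\}/\epsilon^2$.*

*In items 1–3, the loss is a strongly convex quadratic.*

Local training with $O(d\log(2/\delta)/\epsilon^2)$ points and the output $\widehat B=\epsilon$ is valid and $\epsilon$-tight on all instances, by Lemmas 1 and 2 below. Item 3 with $\gamma=1/4$ shows that Assumption C permits no improvement on this in the worst case. Together with Theorem 1 and the other items, this proves the table in Section 1.

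## 4 Federated Certification Algorithm

We first choose coordinates. By passing to the affine hull and translating, we may assume that $\Theta$ has nonempty interior and contains $0$. John's theorem [24] states that every origin-symmetric convex body in $\mathbb R^d$ has a linear image lying between $d^{-1/2}\mathbb B$ and $\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. We may therefore assume

$$
d^{-1/2}\,\mathbb B\subseteq\Theta-\Theta\subseteq\mathbb B .
$$

From now on, $\|\cdot\|$ is the Euclidean norm. Let $g(\vartheta;z)$ be a subgradient of $l(\cdot;z)$ at an interior point $\vartheta$. Assumption 1 gives $|\langle g(\vartheta;z),u\rangle|\le1$ for all $u\in\Theta-\Theta$, and hence $\|g(\vartheta;z)\|\le\sqrt d$.

We identify $x\in\mathbb R^{1+d}$ with the affine function $x(\theta)=\langle x,(1,\theta)\rangle$, and define

$$
h(x)=\max_{\theta\in\Theta}x(\theta),\qquad\|x\|_\Theta=\max_{\theta\in\Theta}|x(\theta)|\le\sqrt2\,\|x\| .
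$$

The function $h$ is $1$-Lipschitz in the norm $\|\cdot\|_\Theta$.

A *trace* is a list $\pi=(\vartheta_1,\dots,\vartheta_T)$ of interior points of $\Theta$. Its average is denoted by $\bar\theta_\pi$. A trace maps each data point to the affine function

$$
X^\pi(z):\ \theta\mapsto\frac1T\sum_{t=1}^T\langle g(\vartheta_t;z),\vartheta_t-\theta\rangle .
$$

For every trace and every $z$,

$$
\|X^\pi(z)\|_\Theta\le1,\qquad\|X^\pi(z)\|\le\rho:=\sqrt{2d}. \tag{3}
$$

Let $m_k^\pi=\mathbb E_{z\sim p_k}X^\pi(z)$. The following inequality is the basis of accuracy certificates [13].

**Lemma 1.** *Every trace satisfies $\mathcal E(\bar\theta_\pi)\le h(m_0^\pi)$.*

*Proof.* Convexity gives $L_0(\bar\theta_\pi)-L_0(\theta)\le\frac1T\sum_t(L_0(\vartheta_t)-L_0(\theta))\le m_0^\pi(\theta)$ for all $\theta\in\Theta$. ∎

Stochastic gradient descent produces a trace for which this bound is small.

> **Algorithm 1: Generating a trace**
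>
> Set $\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $U_t$ uniformly from $\Theta$ and set $\vartheta_t=(1-T^{-1/2})\theta_t+T^{-1/2}U_t$.
> 2. Obtain a data point $z_t$ and set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-g(\vartheta_t;z_t)/\sqrt{dT}\big)$.
>
> Return $(\vartheta_1,\dots,\vartheta_T)$.

The center has too little data to estimate $m_0^\pi$ in $\|\cdot\|_\Theta$ by itself. It instead tests whether $m_0^\pi$ is close to the span of the vectors reported by the nodes.

The test uses a norm $\|M^{-1/2}x\|$ with two properties. It dominates $\|x\|_\Theta$ up to a constant, whatever the nodes report. In favorable instances, it also makes $\|M^{-1/2}S_0M^{-1/2}\|_F$ small, where $S_0$ is the second moment matrix of $X^\pi$ under $p_0$. The test needs about $\epsilon^{-2}$ times this Frobenius norm in samples.

With $M=I$, the Frobenius norm can be of order $d$. Adding the second moment reported by an identical neighbor reduces it to order $\sqrt d$. Adding the center's own estimate reduces it to order $\sqrt d+d/\sqrt{n_{\rm valid}}$, which produces the exponent $2/3$. For an unknown mixture, the center must also decide how to weight the reported second moments. Step 2 below does this without estimating $w^*$.

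> **Algorithm 2: Certification on weighted nodes**
>
> Set $\alpha=c_0\epsilon$, where $c_0$ is an absolute constant fixed in Appendix C. Set $T=\lceil81d\log(32/\delta)/\alpha^2\rceil$ and $R=\lceil\log_2K\rceil+1$. Each node splits its data into three parts of size $n=\lfloor n_{\rm train}/3\rfloor$. The center splits its data into $D_1,\dots,D_4$, each of size $N=\lfloor n_{\rm valid}/4\rfloor$.
>
> **Step 1 (Weights for training).** Let $\mathcal W\subseteq\Delta_K^b$ be an $\alpha$-net in $\ell_1$ with $|\mathcal W|\le(5/\alpha)^{K-1}$. For each $w\in\mathcal W$, run Algorithm 1 to obtain a trace $\pi_w$. To obtain a data point, choose node $k$ with probability $w_k$ and read the next point of its first part. Each run starts at the beginning of these parts and stops early if it requests a point from an exhausted part.
>
> Let $\widetilde m_k^w$ be the average of $X^{\pi_w}$ over the second part of node $k$, and let $\widetilde m_0^w$ be its average over $D_1$. Solve the bilevel problem
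> $$
> \widehat w\in\arg\min_{w\in\mathcal W}\Big\{\widehat F(w):=\max_{w'\in\mathcal W}\widetilde m_0^w(\theta_{w,w'})\Big\},\qquad\theta_{w,w'}\in\arg\max_{\theta\in\Theta}\sum_kw'_k\,\widetilde m_k^w(\theta).
> $$
> Ties in the inner problem are broken without using validation data. Set $\pi=\pi_{\widehat w}$ and $X=X^\pi$.
>
> **Step 2 (Weights for the metric).** Node $k$ sends the averages $v_k$ of $X$ and $H_k$ of $XX^\top$ over its third part. The center checks that $\pi$ is a trace, that $H_k\succeq0$, and that $(1,\theta)^\top H_k(1,\theta)\le1$ on $\Theta$. If a message is malformed or a check fails, it returns $(\widehat\theta,\widehat B)=(0,1)$.
>
> Split $D_2$ into $R$ batches of size $\lfloor N/R\rfloor$. Start with all nodes active and $\lambda_k=1/K$. For $j=1,\dots,R$:
>
> - Set $M_j=I+\sum_k\lambda_kH_k$.
> - Let $\widehat s_{jk}$ be the average of $X^\top M_j^{-1}H_kM_j^{-1}X$ over batch $j$.
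> - Retire each active node with $\widehat s_{jk}\le R\rho^2$, leaving its $\lambda_k$ unchanged. Double $\lambda_k$ for each node that remains active.
>
> Let $\widehat S_0$ be the average of $XX^\top$ over $D_3$. Set $M=I+\sum_k\lambda_kH_k+\widehat S_0$.
>
> **Step 3 (Test).** Let $V=\mathrm{span}\{v_1,\dots,v_K\}$, and let $P$ be the orthogonal projection onto $(M^{-1/2}V)^\perp$. Apply the statistic of Lemma 3 to $Y=PM^{-1/2}X$ on $D_4$, with failure probability $\delta/4$. Call the result $\widehat r$.
>
> Let $\bar X$ be the average of $X$ over $D_4$. Choose $\widehat v\in\arg\min_{v\in V}|\bar X-v|_V$, where $|\cdot|_V$ is the seminorm of Lemma 4. With $\beta=\sqrt{2\log(8\cdot5^K/\delta)/N}$, return
> $$
> \widehat\theta=\bar\theta_\pi,\qquad\widehat B=h(\widehat v)+4\beta+15\widehat r .
> $$

For $K=1$, no search over weights is needed, and the node sends $(\pi,v_1,H_1)$ in one message. It can present $H_1$ as a list of vectors $x$ with $\|x\|_\Theta\le1$, which the center checks by linear optimization. The certifier of Corollary 1 then runs in polynomial time, given the coordinates above and oracles for subgradients and for projection, linear optimization and uniform sampling on $\Theta$. For general weights, the nets in Steps 1 and 3 have size exponential in $K$.

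## 5 Conclusion

A node can certify the outcome of convex federated learning with $O(\sqrt d/\epsilon^2)$ points when an identical neighbor exists, although training alone can require $\Omega(d/\epsilon^2)$ points. The saving is smaller when the neighbor shares only the expected loss, and it disappears in the worst case when the neighbor shares only the minimizer.

Our tightness guarantees assume exact matching. Theorem 2 shows that approximate matching has a cost, and its exact dependence on $G$ remains open. We also leave open whether the additive dependence on $K$ can be attained in polynomial time.

## Appendix A. Examples Satisfying Assumption 1

**Linear prediction.** Let $l(\theta;(a,y))=\phi(\langle a,\theta\rangle,y)$, where $\phi$ is convex and $1$-Lipschitz in its first argument. Suppose $|\langle a,\theta-\theta'\rangle|\le1$ for all admissible features $a$ and all $\theta,\theta'\in\Theta$. Then Assumption 1 holds in the norm with unit ball $\Theta-\Theta$. After rescaling, this covers the hinge, logistic and absolute losses with bounded predictions, and the squared loss with bounded predictions and labels. No condition is placed on the feature covariance.

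**Bounded convex losses.** Suppose $\Theta=-\Theta$, and suppose only that $l(\cdot;z)$ is convex with values in $[0,1]$. Let $\Theta'=(1-\epsilon/2)\Theta$. By convexity, restricting to $\Theta'$ raises the optimal value by at most $\epsilon/2$.

For $\vartheta\in\Theta'$ and $u\in\Theta$, the point $\vartheta+\epsilon u/2$ lies in $\Theta$, so $\langle g(\vartheta;z),u\rangle\le2/\epsilon$. Hence $\epsilon l/4$ satisfies Assumption 1 on $\Theta'$. A certificate $\widehat B$ for this problem gives the certificate $4\widehat B/\epsilon+\epsilon/2$ for the original one. Theorem 1 and Corollary 1 therefore apply with $\epsilon^2/8$ in place of $\epsilon$ in the sample sizes. The dependence on $d$ is unchanged.

## Appendix B. Technical Lemmas

We use the following inequality of Pinelis [25, Theorem 3.5]. If $\xi_1,\xi_2,\dots$ is a finite martingale difference sequence in a Hilbert space and $\|\xi_i\|\le c_i$, then with probability at least $1-\delta$,

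$$
\Big\|\sum_i\xi_i\Big\|\le\Big(2\log(2/\delta)\sum_ic_i^2\Big)^{1/2}. \tag{4}
$$

**Lemma 2.** *Suppose Algorithm 1 receives independent points from $p$ and returns $\pi$. Let $m=\mathbb E_{z\sim p}X^\pi(z)$. With probability at least $1-\delta$,*

$$
h(m)\le9\sqrt{d\log(2/\delta)/T}.
$$

*Proof.* Write $g_t=g(\vartheta_t;z_t)$ and $\eta=1/\sqrt{dT}$. Projection is nonexpansive, so for every $\theta\in\Theta$,

$$
2\eta\langle g_t,\theta_t-\theta\rangle\le\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2+\eta^2d .
$$

Summing gives $\frac1T\sum_t\langle g_t,\theta_t-\theta\rangle\le\sqrt{d/T}$. We also have $\langle g_t,\vartheta_t-\theta_t\rangle\le T^{-1/2}$. Hence the affine functions $x_t(\theta)=\langle g_t,\vartheta_t-\theta\rangle$ satisfy $h(\frac1T\sum_tx_t)\le2\sqrt{d/T}$.

The point $z_t$ is independent of $\vartheta_t$ and of the past. Thus $m-\frac1T\sum_tx_t$ is an average of martingale differences of norm at most $2\rho$. By (4), its $\|\cdot\|_\Theta$-norm is at most $4\rho\sqrt{\log(2/\delta)/T}$ with probability at least $1-\delta$. Adding the two bounds proves the lemma. ∎

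The next lemma bounds the norm of a mean without prior knowledge of the covariance. This is what allows the center to distrust the reported matrices.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $Y$ be any random vector with $\|Y\|\le\rho$, and put $\nu=\mathbb EY$ and $\Phi=\|\mathbb EYY^\top\|_F$. From $\rho$, $\delta$ and $N\ge C_1\log(2/\delta)$ independent copies of $Y$, one can compute $\widehat r$ such that, with probability at least $1-\delta$,*

$$
\|\nu\|\le\widehat r\le C_1\left(\|\nu\|+\sqrt{\frac{\Phi\log(2/\delta)}N}+\frac{\rho\log(2/\delta)}N\right). \tag{5}
$$

*Proof.* First consider two independent groups of $s$ copies each. Let $U$ be the inner product of their averages. The covariance $\Gamma$ of $Y$ satisfies $0\preceq\Gamma\preceq\mathbb EYY^\top$, so $\|\Gamma\|_{\rm op}\le\|\Gamma\|_F\le\Phi$. Therefore

$$
\mathbb EU=\|\nu\|^2,\qquad\operatorname{Var}U=\frac{2\nu^\top\Gamma\nu}s+\frac{\|\Gamma\|_F^2}{s^2}\le\frac{2\|\nu\|^2\Phi}s+\frac{\Phi^2}{s^2}.
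$$

By Chebyshev's inequality, with probability at least $8/9$,

$$
\big|U-\|\nu\|^2\big|\le3\|\nu\|\sqrt{2\Phi/s}+3\Phi/s\le\tfrac12\|\nu\|^2+12\Phi/s. \tag{6}
$$

To estimate $\Phi$, apply the same argument to $Z=YY^\top$, viewed as a vector. The norm of its mean is $\Phi$. If $Y'$ is an independent copy of $Y$, the squared Frobenius norm of the second moment of $Z$ is

$$
\mathbb E\langle Y,Y'\rangle^4\le\rho^4\,\mathbb E\langle Y,Y'\rangle^2=\rho^4\Phi^2 .
$$

Let $W\ge0$ be the inner product of the two group averages of $Z$. By (6) applied to $Z$, with probability at least $8/9$,

$$
|W-\Phi^2|\le\tfrac12\Phi^2+12\rho^2\Phi/s\le\tfrac34\Phi^2+144\rho^4/s^2 .
$$

On this event, $\widehat\Phi=2\sqrt W+24\rho^2/s$ satisfies $\Phi\le\widehat\Phi\le3\Phi+48\rho^2/s$.

Define $r\ge0$ by $r^2=2\max\{U,0\}+24\widehat\Phi/s$. With probability at least $7/9$, both events hold, and then

$$
\|\nu\|^2\le r^2\le3\|\nu\|^2+96\Phi/s+1152\rho^2/s^2. \tag{7}
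$$

Let $J$ be the smallest odd integer that is at least $7\log(2/\delta)$, and take $s=\lfloor N/(2J)\rfloor$. Compute $r$ on $J$ disjoint blocks of size $2s$, and let $\widehat r$ be the median. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the blocks satisfy (7). Then $\widehat r$ also satisfies (7), which implies (5). ∎

**Lemma 4.** *Let $V\subseteq\mathbb R^{1+d}$ be a subspace of dimension at most $K$. There is a set $\Theta_V\subseteq\Theta$ of at most $5^K$ points such that the seminorm $|x|_V=\max_{\theta\in\Theta_V}|x(\theta)|$ has the following property. For any $x$ and $m$, every $\widehat v\in\arg\min_{v\in V}|x-v|_V$ satisfies*

$$
\|\widehat v-m\|_\Theta\le4|x-m|_V+5\min_{v\in V}\|m-v\|_\Theta .
$$

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, take a $1/2$-net of the unit sphere of $(V,\|\cdot\|_\Theta)$ with at most $5^K$ elements. For each element $v'$, put into $\Theta_V$ a point at which $|v'(\theta)|=1$. Then $\|v\|_\Theta\le2|v|_V$ for all $v\in V$. Hence, for any $v\in V$,

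$$
\|\widehat v-v\|_\Theta\le2|\widehat v-v|_V\le4|x-v|_V\le4|x-m|_V+4\|m-v\|_\Theta .
$$

The triangle inequality finishes the proof. ∎

For $M\succeq I$ and symmetric matrices $A,A'$, define

$$
\langle A,A'\rangle_M=\operatorname{tr}(M^{-1}AM^{-1}A'),\qquad\|A\|_M=\|M^{-1/2}AM^{-1/2}\|_F .
$$

This inner product is nonnegative when $A,A'\succeq0$. If $M\preceq M'$, then $M'^{-1/2}M^{1/2}$ is a contraction, and so

$$
\|A\|_{M'}\le\|A\|_M\le\|A\|_F. \tag{8}
$$

**Lemma 5.** *In Step 2 of Algorithm 2, fix a trace and matrices $H_k$ that pass the checks and are independent of $D_2$. Let $S_0=\mathbb E_{p_0}XX^\top$.*

1. *For every realization of the data, $\|x\|_\Theta\le3\|M^{-1/2}x\|$ for all $x$.*
2. *Suppose $\|\sum_kw_k^*H_k-S_0\|_F\le\rho$ for a probability vector $w^*$. Then $\|S_0\|_M\le4R\rho$ with probability at least $1-KR\,e^{-N/(8K)}$.*

*Proof.* With the weights $\lambda_k$ used in round $j$, every data point satisfies

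$$
\sum_k\lambda_k\,X^\top M_j^{-1}H_kM_j^{-1}X\le X^\top M_j^{-1}X\le\rho^2. \tag{9}
$$

Thus $\sum_k\lambda_k\widehat s_{jk}\le\rho^2$. The nodes that survive round $j$ therefore have total weight less than $1/R$ before doubling, and the final weights sum to at most $2$. For $u=(1,\theta)$ with $\theta\in\Theta$, the checks and (3) give $u^\top Mu\le2+2+1$. Part 1 follows from the Cauchy–Schwarz inequality.

A node that is active in round $R$ has weight $2^{R-1}/K\ge1$, so it cannot survive that round. Hence the sets $\mathcal K_j$ of nodes retired in round $j$ partition $\{1,\dots,K\}$.

Condition on the batches before round $j$. The mean of $\widehat s_{jk}$ is $s_{jk}=\langle H_k,S_0\rangle_{M_j}$. By (9) and $\lambda_k\ge1/K$, the statistic $\widehat s_{jk}$ averages at least $N/(2R)$ independent variables in $[0,K\rho^2]$. If $s_{jk}>2R\rho^2$, the multiplicative Chernoff bound gives

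$$
\mathbb P(\widehat s_{jk}\le R\rho^2)\le\exp\Big(-\frac N{2R}\cdot\frac{s_{jk}}{8K\rho^2}\Big)\le e^{-N/(8K)} .
$$

So, with the stated probability, $s_{jk}\le2R\rho^2$ for all $j$ and all $k\in\mathcal K_j$. Assume this event holds, and define

$$
H_*=\sum_kw_k^*H_k,\qquad A_j=\sum_{k\in\mathcal K_j}w_k^*H_k,\qquad\omega_j=\sum_{k\in\mathcal K_j}w_k^*,\qquad f_j=\|A_j\|_{M_j}.
$$

Since $0\preceq A_j\preceq H_*$,

$$
f_j^2\le\langle A_j,H_*\rangle_{M_j}\le\langle A_j,S_0\rangle_{M_j}+f_j\|H_*-S_0\|_F\le2R\rho^2\omega_j+\rho f_j .
$$

Therefore $f_j\le\rho+\rho\sqrt{2R\omega_j}$. We have $M\succeq M_j$ for every $j$, and $\sum_j\sqrt{\omega_j}\le\sqrt R$. By (8),

$$
\|S_0\|_M\le\rho+\sum_jf_j\le\rho+(1+\sqrt2)R\rho\le4R\rho .\qquad∎
$$

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Set $c_0=1/(16+90C_1)$, and let $C$ be a sufficiently large absolute constant.

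**Validity.** If the center rejects a message, the output $\widehat B=1$ is correct, because $\mathcal E\le1$ under Assumption 1. Otherwise, condition on everything before Step 3. The sample $D_4$ has not been used, so it still consists of independent points from $p_0$, however the nodes have behaved.

Write $m_0=m_0^\pi$ and $\nu=\mathbb EY$. By the definition of $P$,

$$
\|\nu\|=\min_{v\in V}\|M^{-1/2}(m_0-v)\|,\qquad\|Y\|\le\rho,\qquad\|\mathbb EYY^\top\|_F\le\|S_0\|_M. \tag{10}
$$

By Lemma 5(1), $\min_{v\in V}\|m_0-v\|_\Theta\le3\|\nu\|$. By (3), Hoeffding's inequality and a union bound over $\Theta_V$, we have $|\bar X-m_0|_V\le\beta$ with probability at least $1-\delta/4$. The conclusion of Lemma 3 also holds with probability at least $1-\delta/4$. On these two events, Lemma 4 gives

$$
\|\widehat v-m_0\|_\Theta\le4\beta+15\|\nu\|\le4\beta+15\widehat r .
$$

Together with Lemma 1, this yields

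$$
\mathcal E(\widehat\theta)\le h(m_0)\le\widehat B\le h(m_0)+8\beta+30\widehat r \tag{11}
$$

with probability at least $1-\delta/2$. This proves validity.

For tightness, assume that the nodes follow the protocol and that Assumption B holds. This includes the case of Assumption A. All checks pass by (3). Below we use at most eight further events, each of which fails with probability at most $\delta/16$.

**The means match.** Conditionally on the past, every point generated by Algorithm 1 has a density. Almost surely, it is therefore an interior point at which the convex function $L_0$ is differentiable. At such a point $\vartheta$, both $\mathbb E_{p_0}g(\vartheta;z)$ and $\sum_kw_k^*\mathbb E_{p_k}g(\vartheta;z)$ are subgradients of $L_0$, so they are equal. Writing $m_k^w=m_k^{\pi_w}$, we obtain almost surely

$$
m_0^w=\sum_kw_k^*m_k^w\qquad\text{for all }w\in\mathcal W. \tag{12}
$$

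**Some trace is good.** Choose $w^\circ\in\mathcal W$ with $\|w^\circ-w^*\|_1\le\alpha$. Couple the run for $w^\circ$ with a run in which every node has an infinite stream of data. The latter receives independent points from $\sum_kw_k^\circ p_k$.

The number of requests to node $k$ is binomial with mean at most $bT$. By (2), $n\ge6bT$ and $n\ge\log_2(16K/\delta)$, where the second inequality uses $bK\ge1$. By the Chernoff bound, the two runs differ with probability at most $K2^{-n}\le\delta/16$. Lemma 2 then gives $h(\sum_kw_k^\circ m_k^{w^\circ})\le\alpha$, outside another event of probability $\delta/16$. By (3) and (12),

$$
h(m_0^{w^\circ})\le2\alpha. \tag{13}
$$

**Step 1 selects a good trace.** Condition on all the traces. For $w\in\mathcal W$, let

$$
Z_w=\Big\|\sum_kw_k^*\widetilde m_k^w-m_0^w\Big\|_\Theta .
$$

By (3), (12) and $\sum_k(w_k^*)^2\le b$, we have $\mathbb EZ_w\le\rho\sqrt{2b/n}$. Changing one point of node $k$ changes $Z_w$ by at most $2w_k^*/n$. McDiarmid's inequality gives

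$$
\mathbb P(Z_w>\mathbb EZ_w+t)\le e^{-nt^2/(2b)}.
$$

Since $\log(|\mathcal W|/\delta)=O(K_*)$, condition (2) ensures that $Z_w\le\alpha$ for all $w$, except with probability $\delta/16$.

The traces and the points $\theta_{w,w'}$ are independent of $D_1$. By Hoeffding's inequality and (2), except with probability $\delta/16$,

$$
|\widetilde m_0^w(\theta_{w,w'})-m_0^w(\theta_{w,w'})|\le\alpha\qquad\text{for all }w,w'\in\mathcal W .
$$

On these events, $\|\sum_kw_k^\circ\widetilde m_k^w-m_0^w\|_\Theta\le2\alpha$, and hence $m_0^w(\theta_{w,w^\circ})\ge h(m_0^w)-4\alpha$. It follows that

$$
h(m_0^w)-5\alpha\le\widehat F(w)\le h(m_0^w)+\alpha\qquad\text{for all }w\in\mathcal W .
$$

By the optimality of $\widehat w$ and (13),

$$
h(m_0)\le\widehat F(w^\circ)+5\alpha\le8\alpha. \tag{14}
$$

**The mean is close to $V$.** The third parts of the training sets are independent of $\pi$. By (4), (12) and (2), except with probability $\delta/16$,

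$$
\Big\|\sum_kw_k^*v_k-m_0\Big\|\le2\rho\sqrt{2b\log(32/\delta)/n}\le\alpha .
$$

Since $M\succeq I$, (10) gives $\|\nu\|\le\alpha$.

**The second moment under Assumption A.** In this case, $\sum_kw_k^*H_k$ has conditional mean $S_0$ given $\pi$. Apply (4) in the Frobenius norm. Except with probability $\delta/16$,

$$
\Big\|\sum_kw_k^*H_k-S_0\Big\|_F\le2\rho^2\sqrt{2b\log(32/\delta)/n}\le\rho .
$$

By (2), $KR\,e^{-N/(8K)}\le\delta/16$. Outside an event of this probability, Lemma 5(2) gives

$$
\|S_0\|_M\le4R\rho=O\big(\sqrt d\log(2K)\big). \tag{15}
$$

**The second moment under Assumption B.** Here we use $\widehat S_0$. Since $0\preceq\widehat S_0\preceq M$ and $M\succeq I$,

$$
\|\widehat S_0\|_M^2\le\operatorname{tr}(M^{-1}\widehat S_0)\le\operatorname{tr}\widehat S_0\le\rho^2 .
$$

The sample $D_3$ is independent of $\pi$. By (4) and (8), except with probability $\delta/16$,

$$
\|S_0\|_M\le\rho+\|\widehat S_0-S_0\|_F=O\big(\sqrt d+d\sqrt{\Lambda/N}\big). \tag{16}
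$$

**Conclusion.** In case 1 of the theorem, (15) and the lower bound on $n_{\rm valid}$ give

$$
\|S_0\|_M\log(8/\delta)/N\le\alpha^2 .
$$

In case 2, (16) bounds the left-hand side by $O(\sqrt d\,\Lambda/N+d(\Lambda/N)^{3/2})$, so the same inequality holds. In both cases, (2) also gives $\beta\le\alpha$ and $\rho\log(8/\delta)/N\le\alpha$.

Hence (5) and (10) imply $\widehat r\le3C_1\alpha$. By (11) and (14),

$$
\widehat B\le(16+90C_1)\alpha=\epsilon .
$$

The total failure probability is at most $\delta/2+8\cdot\delta/16=\delta$. ∎

*Proof of Corollary 1.* Run Algorithm 2 separately with each single node, using $b=1$, failure probability $\delta/K$ and the same validation set. Return the output with the smallest $\widehat B$.

In each run, $\mathcal W$ has one element. The node can therefore compute $(\pi,v_k,H_k)$ without hearing from the center. By Theorem 1 and a union bound, all $K$ bounds are simultaneously correct with probability at least $1-\delta$. The run with the honest identical neighbor satisfies Assumption A, so its bound is at most $\epsilon$ with probability at least $1-\delta$. ∎

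## Appendix D. Proof of Theorem 2

Write $n=n_{\rm valid}$, $m=d-1$ and $a=40\epsilon\le1/2$. Data points are pairs $(i,s)\in\{1,\dots,m\}\times\{\pm1\}$. Let $q$ be the uniform distribution, and for $v\in\{\pm1\}^m$ define

$$
p_v(i,s)=\frac{1+a\,s\,v_i}{2m}.
$$

In items 1–3, every node $k\ge1$ has distribution $q$.

**A reduction to testing.** For a nonempty set $\mathcal C\subseteq\{\pm1\}^m$, let

$$
\Theta=\{(t,u):0\le t\le1,\ u\in t\operatorname{conv}\mathcal C\},\qquad l\big((t,u);(i,s)\big)=\frac12+\frac14\Big(\frac{at}2-su_i\Big)+\frac\epsilon d\|(t,u)\|^2 .
$$

The last term lies in $[0,\epsilon]$. The loss is a strongly convex quadratic with values in $[0,1]$. Its gradient has $\ell_1$-norm at most $5/16+2\epsilon\le1/2$. Assumption 1 therefore holds in the norm $\frac12\|\cdot\|_\infty$.

For a distribution $p$, define

$$
\tau(p)=\max_{y\in\mathcal C}\sum_iy_i\big(p(i,1)-p(i,-1)\big).
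$$

At a fixed $t$, the minimum of the affine part of $L_0$ is $\frac12+\frac t4\big(\frac a2-\tau(p_0)\big)$. We consider two cases.

- Call $p_0$ a *null* if $\tau(p_0)\le a/4$. Then the origin is the unique minimizer, and $\mathcal E(t,u)\ge at/16=2.5\,\epsilon t$. Every $\epsilon$-optimal point has $t<1/2$. In particular, $q$ is a null.
- Call $p_0$ an *alternative* if $\tau(p_0)\ge a$. Then $\mathcal E(t,u)\ge5\epsilon(1-t)-\epsilon$. No point with $t<1/2$ is $\epsilon$-optimal.

Let $E$ be the event that $\widehat B\le\epsilon$ and the first coordinate of $\widehat\theta$ is less than $1/2$. For a null on which the certifier is tight, validity and tightness give $\mathbb P(E)\ge0.8$. For an alternative, validity gives $\mathbb P(E)\le0.1$. Only the law of the validation sample depends on $p_0$. Consequently,

$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\ge0.7 \tag{17}
$$

whenever $\mathbb Q_0$ is a mixture of laws $p_0^{\otimes n}$ over such nulls and $\mathbb Q_1$ is a mixture over alternatives.

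Let $f_v$ be the density of $p_v^{\otimes n}$ with respect to $q^{\otimes n}$. A direct calculation gives

$$
\mathbb E_{q^{\otimes n}}[f_vf_{v'}]=\big(1+a^2\langle v,v'\rangle/m\big)^n. \tag{18}
$$

Let $\overline{\mathbb Q}$ be the average of $p_v^{\otimes n}$ over all $v\in\{\pm1\}^m$, and let $\bar f$ be its density.

**Item 1.** Take $\mathcal C=\{\pm1\}^m$. Every $p_v$ is an alternative, and $p_0=q$ is a null in the stated class. By (18) and Hoeffding's lemma, for independent uniform $v$ and $v'$,

$$
1+\chi^2(\overline{\mathbb Q}\,\|\,q^{\otimes n})\le\mathbb E\exp\big(na^2\langle v,v'\rangle/m\big)\le\exp\big(n^2a^4/(2m)\big).
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, inequality (17) forces $n\ge\sqrt m/a^2$.

**Item 2.** We use the lower bound of [21]. Given samples from two unknown distributions $Q_+$ and $Q_-$ on $m$ points, distinguishing $Q_+=Q_-$ from $\|Q_+-Q_-\|_1\ge\eta$ with probability $2/3$ requires $\Omega(\max\{m^{2/3}\eta^{-4/3},m^{1/2}\eta^{-2}\})$ samples.

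Again take $\mathcal C=\{\pm1\}^m$, and put $p_0(i,\pm1)=Q_\pm(i)/2$. We can simulate $n$ points from $p_0$ using $n$ points from each of $Q_+$ and $Q_-$. Moreover, $\tau(p_0)=\|Q_+-Q_-\|_1/2$.

If $Q_+=Q_-$, then $p_0$ is a null and $L_0=L_1=\dots=L_K$. If $\|Q_+-Q_-\|_1\ge2a$, then $p_0$ is an alternative. The event $E$ therefore solves the testing problem with $\eta=2a$, which proves the bound.

**Item 3.** Let $\mathcal C$ consist of $J=\lceil e^{\gamma^2m/4}\rceil$ independent uniform sign vectors $y_1,\dots,y_J$. Each $p_{y_j}$ is an alternative. Let $\mathbb Q_1=\frac1J\sum_jp_{y_j}^{\otimes n}$.

Take $n=\lfloor\gamma^2m/(4a^2)\rfloor$. The random functions $f_{y_j}$ are independent with mean $\bar f$. By the Cauchy–Schwarz inequality and (18),

$$
\mathbb E_{\mathcal C}\,\mathrm{TV}(\mathbb Q_1,\overline{\mathbb Q})\le\frac12\Big(\mathbb E_{\mathcal C}\,\mathbb E_{q^{\otimes n}}\Big(\frac1J\sum_jf_{y_j}-\bar f\Big)^2\Big)^{1/2}\le\frac12\sqrt{\frac{(1+a^2)^n}J}\le\frac12 .
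$$

Fix a realization of $\mathcal C$ for which this distance is at most $1/2$.

Call $v$ *typical* if $|\langle y,v\rangle|\le\gamma m$ for all $y\in\mathcal C$. By Hoeffding's inequality, the fraction of atypical vectors is at most

$$
2Je^{-\gamma^2m/2}\le4e^{-\gamma^2m/4}\le4e^{-10}<0.1 .
$$

For typical $v$, we have $\tau(p_v)\le a\gamma\le a/4$. Hence $p_0=p_v$ is a null and shares its unique minimizer with every node, so Assumption C holds. In addition, $|L_0-L_k|\le a\gamma/4=10\gamma\epsilon$ on $\Theta$.

Let $\mathbb Q_0$ be the average of $p_v^{\otimes n}$ over typical $v$. Then $\mathrm{TV}(\mathbb Q_0,\overline{\mathbb Q})<0.1$, and so $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)<0.6$. This contradicts (17). A certifier with fewer points is a special case of one with $n$ points, so $n_{\rm valid}>\gamma^2m/(4a^2)$.

**Item 4.** Now let $m=\min\{d,\lfloor K/2\rfloor\}$, and define the data space and $p_v$ with this value of $m$. Take $\Theta=[-1,1]^d$ and $l(\theta;(i,s))=(1-s\theta_i)/2$. Give $2m$ of the nodes the $2m$ point masses, and give the remaining nodes $q$. Every $p_0=p_v$ satisfies Assumption A, and

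$$
\mathcal E(\theta)=\frac a{2m}\sum_{i=1}^m(1-v_i\theta_i)\le a .
$$

Validity and tightness imply $\mathbb E\,\mathcal E(\widehat\theta)\le\epsilon+a/5=9\epsilon$ for every $v$.

If $v$ and $v'$ differ in one coordinate, then

$$
\mathrm{KL}(p_v^{\otimes n}\,\|\,p_{v'}^{\otimes n})=\frac{na}m\log\frac{1+a}{1-a}\le\frac{3na^2}m .
$$

Suppose $n\le m/(6a^2)$. Pinsker's inequality bounds the corresponding total variation distance by $1/2$. Averaging over uniform $v$ gives $\mathbb E[v_i\widehat\theta_i]\le1/2$ for every $i$. Hence $\mathbb E\,\mathcal E(\widehat\theta)\ge a/4=10\epsilon$, a contradiction. ∎
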